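\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sk}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title[Estimating Dunkl multiplicities from Weyl chambers]{Estimating the multiplicities of a Dunkl process from its Weyl chambers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a Dunkl process with an arbitrary reduced root system and positive multiplicities, started off the walls. We record only the Weyl chamber which it occupies at equidistant times $i/n$ in a fixed interval. In dimension one these data are signs, and in type $A$ they are rankings of particles. Let an orbit of walls have multiplicity $\kappa<1/2$. On the event that one of these walls is reached, the proportion of their crossings which are not undone at the next observation tends to $2^{\kappa-1/2}$. This gives an explicit estimator, which on that event is asymptotically mixed normal with rate $n^{(1-2\kappa)/4}$. We prove local asymptotic mixed normality for the exact positions and deduce that they allow no better rate. For $\kappa$ sufficiently close to $1/2$ the chambers are strictly more informative, in the local asymptotic minimax sense, than exact observations of the associated Bessel process at the same times.
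\end{abstract}

\maketitle

\section{Introduction}
A Dunkl process is a Brownian motion which is repelled by the walls of a finite reflection group and also jumps by reflections in these walls. Its multiplicities govern both effects, and the value $1/2$ separates finite from infinite jump activity. For this reason Hufnagel and Woerner \cite{HW} proposed to estimate the multiplicity in dimension one. They pass to the modulus, which is a Bessel process, and apply martingale estimating functions on a growing time interval. The modulus, however, does not see the jumps. We ask how much information lies in the part of the data which is discarded in this step.

Let $R\subset\R^N$ be a reduced root system of unit vectors, with positive subsystem $R_+$, reflections $\sigma_\alpha$ and reflection group $W$. Let $k:R\to(0,\infty)$ be $W$-invariant. The Dunkl process $X$ has the generator
\begin{align}\label{eq:gen}
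L_ku(x)=\frac12\Delta u(x)+\sum_{\alpha\in R_+}k(\alpha)\left(\frac{\sk{\alpha}{\nabla u(x)}}{\sk{\alpha}{x}}+\frac{u(\sigma_\alpha x)-u(x)}{2\sk{\alpha}{x}^2}\right).
\end{align}
We call the hyperplanes $\alpha^\perp$ walls and assume that $X_0=x_0$ lies on none of them. The position $X_t$ splits into two parts. One is the representative $Y_t$ of $WX_t$ in the closed positive chamber, which is a multivariate Bessel process. The other is the chamber containing $X_t$. In type $A$ the process $Y$ is Dyson's Brownian motion, and the two parts are the order statistics and the ranks of the particles.

Fix a $W$-orbit $O\subset R$, put $O_+=O\cap R_+$ and let $\kappa$ be the value of $k$ on $O$. We want to estimate $\kappa$ from the chambers alone, that is, from the signs
\[
S^\alpha_i=\sgn\sk{\alpha}{X_{i/n}},\qquad \alpha\in R_+,\quad i=0,\dots,n.
\]
Among the pairs $(\alpha,i)$ with $\alpha\in O_+$ and $0\le i\le n-2$, let $U_n$ count those with $S_i^\alpha\ne S_{i+1}^\alpha$. Let $V_n$ count those with $S_i^\alpha\ne S^\alpha_{i+1}=S^\alpha_{i+2}$. Our basic estimator is
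\begin{align}\label{eq:est}
\widehat\kappa_n=\frac12+\log_2\frac{V_n}{U_n},
\end{align}
with $\widehat\kappa_n=1/2$ if $V_n=0$. It has no tuning parameter and does not involve the other multiplicities.

Suppose that $\kappa<1/2$. On the event that a wall of $O$ is reached before time one, we show that $\widehat\kappa_n$ is consistent and asymptotically mixed normal with rate $n^{(1-2\kappa)/4}$ (Theorem \ref{th:main}). No estimator based on the exact positions $X_{i/n}$ has a better local minimax rate (Theorem \ref{th:minimax}). As $\kappa\uparrow1/2$, the efficiency of $\widehat\kappa_n$ tends to $1/2$ relative to the information bound for $(X_{i/n})$, and to $1$ relative to the bound for $(Y_{i/n})$. Finally, for each $\kappa$ close enough to $1/2$, counts on several time scales, tuned to that value of $\kappa$, beat the bound for $(Y_{i/n})$ by a fixed factor (Theorem \ref{th:beat}). In this range the discarded part of the data is the more informative one.

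The earlier work on these parameters that we know of uses the positions. The thesis \cite{Hu} continues \cite{HW} by way of the Cox--Ingersoll--Ross process. For high frequency observations of that process on growing intervals see \cite{CHM} and \cite{Ning}; the strict Feller condition in the latter corresponds to $\kappa>1/2$. The repulsion in large particle systems is estimated in \cite{AMS}. It is known for several diffusions that a continuous record reveals a boundary parameter once the boundary is hit, see \cite{Jen} and the references there. Hausdorff dimensions of collision times are studied in \cite{AHM}.

Our methods have several sources. Crossing counts of regular diffusions approximate local time \cite{Az}, with mixed normal fluctuations \cite{Jac}. A statistical application to skew Brownian motion is given in \cite{LMT}. Estimating an index by comparing counts on different scales is familiar from \cite{FHW} and \cite{AJ}. Lemma \ref{lem:limit} is a stable version of the limit theorems for null recurrent processes in \cite{HL}, and we combine it with the martingale approximation of \cite{GL}.

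Section 2 reduces the behaviour near a wall to dimension one. Section 3 contains limit theorems for general sign patterns, which are applied to $\widehat\kappa_n$ in Section 4. Section 5 treats exact observations, and Section 6 the estimator based on several time scales.

\section{Basic results on Dunkl processes and a reduction to dimension one}
Throughout, $C$ denotes a constant which may change from line to line, and $\Nn$ is a standard normal variable independent of everything else. We use the following known facts.
\begin{itemize}
\item[(a)] $X$ is a Feller process. The Schwartz space is invariant under its semigroup and is a core for $L_k$. The transition density is positive off the walls and is at most
\[
Ct^{-N/2-\sum_{R_+}k(\alpha)}\max_{w\in W}e^{-|wx-y|^2/(2t)}\prod_{\alpha\in R_+}|\sk{\alpha}{y}|^{2k(\alpha)},
\]
see \cite{R1,R2,RV}. In particular the martingale problem for $L_k$ and its stopped versions are well posed \cite[Theorems 4.4.1 and 4.6.1]{EK}.
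\item[(b)] $X$ is a martingale whose continuous part is a standard Brownian motion $B$. It jumps from $x$ to $\sigma_\alpha x$ at rate $k(\alpha)/(2\sk{\alpha}{x}^2)$, and $u(X_t)-\int_0^tL_ku(X_s)\diff s$ is a local martingale for $u\in C^2$, see \cite{GY,CGY}.
\item[(c)] $Y$ is continuous and solves the stochastic differential equation with unit diffusion matrix and drift $\sum_{R_+}k(\alpha)\alpha/\sk{\alpha}{y}$. Started from $x_0$, it never lies on two walls at the same time, see \cite{CGY,Lep}.
\end{itemize}

Let $d_1(x)\le d_2(x)$ be the two smallest of the numbers $|\sk{\alpha}{x}|$, $\alpha\in R_+$, with $d_2=\infty$ if there is only one wall. By (c), $\inf_{t\le1}d_2(X_t)>0$ almost surely. Since $\sk{\alpha}{Y_t-Y_0}\le\sk{\alpha}{Y_t}$ for $\alpha\in R_+$, the drift of $|Y_t-Y_0|^2$ is bounded above by a constant. It\^o's formula therefore gives, for every starting point,
\begin{align}\label{eq:move}
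P\Big(\sup_{s\le t}|Y_s-Y_0|\ge\delta\Big)\le Ct^2\delta^{-4}.
\end{align}
Moreover, (a) implies that uniformly in $t\le1$
\begin{align}\label{eq:dens}
P(\sk{\alpha}{X_t}\in\mathrm{d} z)\le C|z|^{2k(\alpha)}\diff z\qquad\text{for }|z|\le d_1(x_0)/2.
\end{align}

Let $x$ be a point with $d_2(x)\ge2\delta>0$, and choose $\alpha\in R_+$ with $|\sk{\alpha}{x}|=d_1(x)$. Put
\begin{align*}
R_x&=\{\gamma\in R\setminus\{\pm\alpha\}:\sk{\gamma}{x}>0\},\\
\mathcal K&=\{y:\sk{\gamma}{y}>\delta\text{ for all }\gamma\in R_x\}.
\end{align*}
A nearest wall bounds a chamber whose closure contains $x$, so $\sigma_\alpha$ permutes $R_x$. Hence $\mathcal K$ is $\sigma_\alpha$-invariant and is contained in two adjacent closed chambers. Every other reflection maps $\mathcal K$ into its complement.

\begin{lemma}\label{lem:local}
Start $X$ at $x$ and let $\tau$ be the minimum of $1$ and the exit time from $\mathcal K$. On an extension of the probability space there are a process $\widetilde X$, equal to $X$ on $[0,\tau)$, and a measure $Q\sim P$ with the following properties.
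\begin{itemize}
\item[(i)] Under $Q$, $\sk{\alpha}{\widetilde X}$ is a one-dimensional Dunkl process with multiplicity $k(\alpha)$. The projection of $\widetilde X$ on $\alpha^\perp$ is an independent Brownian motion.
\item[(ii)] $P(\tau\le t)\le Ct$, and the squared Hellinger distance between the $P$-law of $X_t$ and the $Q$-law of $\widetilde X_t$ is at most $Ct$. Here $C$ depends only on $\delta$, $R$ and an upper bound for $k$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof:]
Let $L^\alpha$ be the generator \eqref{eq:gen} of the root system $\{\pm\alpha\}$ in $\R^N$. On $\mathcal K$ the remaining drift $b(y)=\sum_{\gamma\in R_x}k(\gamma)\gamma/\sk{\gamma}{y}$ and the rates of the remaining reflections are bounded.

Stop $X$ at $\tau$ and delete the jump at $\tau$ if it is one of these reflections. Then continue with a conditionally independent Markov process with generator $L^\alpha$. This defines $\widetilde X$. Compensating the deleted jump, we see from (b) that for Schwartz functions $u$
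\[
u(\widetilde X_t)-\int_0^t\big(L^\alpha u+\one_{\{s<\tau\}}\sk{b}{\nabla u}\big)(\widetilde X_s)\diff s
\]
is a martingale. Let $\mathrm{d}Q/\mathrm{d}P$ be the stochastic exponential of $-\int_0^{\tau}\sk{b(X_s)}{\mathrm{d}B_s}$. By Girsanov's theorem $\widetilde X$ solves the martingale problem for $L^\alpha$ under $Q$, which proves (i).

If $\tau\le t<1$, then either one of the remaining reflections has occurred, or $Y$ has moved by at least $\delta$. By \eqref{eq:move} this has probability at most $Ct$. As $b$ is bounded, the squared Hellinger distance between $P$ and $Q$ up to time $t$ is also at most $Ct$. This proves (ii).
\end{proof}

We apply the lemma successively. Put $\tau_0=0$. Given $\tau_j$, use the above construction with $x=X_{\tau_j}$ and $\delta_j=\min(1,d_2(x)/2)$. It yields a root $\alpha_j$ and a stopping time $\tau_{j+1}$. If $\tau_{j+1}<1$, then $|X_{\tau_{j+1}}-X_{\tau_j}|\ge\delta_j$. The path is c\`adl\`ag and these $\delta_j$ are bounded away from zero. Hence finitely many \emph{pieces} $[\tau_j,\tau_{j+1})$ cover $[0,1)$. During piece $j$ the process stays on one side of every wall other than $\alpha_j^\perp$, at distance at least $\delta_j$.

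Now let $Z$ be a one-dimensional Dunkl process with multiplicity $\kappa\in(0,1/2]$, generator $L$ and semigroup $(P_t)$. We write
\[
\beta=\tfrac12-\kappa,\qquad \nu=\kappa-\tfrac12,\qquad\mu=\kappa+\tfrac12,\qquad m(\mathrm{d}x)=|x|^{2\nu+1}\diff x .
\]
The process has Brownian scaling. Its transition density with respect to $m$ is the symmetric function
\begin{align}\label{eq:kernel}
q_t(x,y)=\frac{|xy|^{-\nu}}{2t}\,e^{-\frac{x^2+y^2}{2t}}\left(I_\nu\Big(\frac{|xy|}t\Big)+\sgn(xy)\,I_\mu\Big(\frac{|xy|}t\Big)\right),
\end{align}
see \cite{RV}, and $q_t\le Ct^{\beta-1}$ by (a). By Poisson's integral for $I_\nu$ and $I_\mu$, the Lebesgue density of $Z_1$ given $Z_0=x$ equals
\[
\frac{|y|^{2\kappa}e^{-(x^2+y^2)/2}}{\sqrt{2\pi}\,2^\kappa\Gamma(\kappa)}\int_{-1}^1e^{xyw}(1+w)(1-w^2)^{\kappa-1}\diff w.
\]
We substitute $\Xi=yw$ and $\Theta=y^2(1-w^2)/2$. This shows that $|Z_1|$ is distributed as $(\Xi^2+2\Theta)^{1/2}$, where $\Xi\sim N(x,1)$ and $\Theta$ is an independent gamma variable with shape $\kappa$. The sign is positive with conditional probability $(1+\Xi/|Z_1|)/2$. So $|Z_1|-|x|$ has Gaussian tails, uniformly in $x$ and $\kappa$. Since $x$ enters only through $\Xi$, we also get
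\begin{align}\label{eq:lip}
|(P_th)'|\le t^{-1/2}\sup|h|,\qquad \E_x(Z_1-x)^2=1+2\kappa.
\end{align}

Let $a(x)$ be the probability that $Z_1$ and $Z_0=x$ have different signs. Integrating the series of $I_\mu$ term by term, we find for $x>0$
\begin{align*}
1-2a(x)&=\frac{xe^{-x^2/2}}{\sqrt2}\sum_{j\ge0}\frac{\Gamma(j+\kappa+1)}{j!\,\Gamma(j+\kappa+\frac32)}\Big(\frac{x^2}2\Big)^j\\
&=\sqrt{\frac2\pi}\int_0^x\Big(1-\frac{y^2}{x^2}\Big)^\kappa e^{-y^2/2}\diff y.
\end{align*}
Thus, with an independent Beta$(1,\kappa)$ variable $\mathcal B$ and uniformly in $\kappa$,
\begin{align}\label{eq:a}
a(x)=\frac12P(\Nn^2>x^2\mathcal B)=\frac{\kappa}{2x^2}+O(x^{-4}).
\end{align}
For $\kappa<1/2$ it follows that
\begin{align}\label{eq:c}
c_\kappa:=m(a)=\frac{2^{\kappa+1/2}\,\Gamma(\kappa+1)^2\,\Gamma(\beta)}{\pi(2\kappa+1)},\qquad c_\kappa\sim\frac1{4\beta}\quad\text{as }\beta\to0.
\end{align}

The Bessel process $|Z|$ reaches zero if and only if its multiplicity is below $1/2$. In that case it has the continuous local time
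\[
\ell_t=\lim_{\varepsilon\to0}\frac1{m([-\varepsilon,\varepsilon])}\int_0^t\one_{\{|Z_s|\le\varepsilon\}}\diff s .
\]
This local time is positive immediately after the first zero, grows only on a Lebesgue null set and has all exponential moments, cf.\ \cite{IM}. Let $A$ be the event that $X$ reaches a wall of $O$ before time one. By Lemma \ref{lem:local} and the positivity of the densities, $P(A)>0$ if and only if $\kappa<1/2$. Summing over the pieces, we see that then
\[
\Lambda=\lim_{\varepsilon\to0}\frac1{m([-\varepsilon,\varepsilon])}\sum_{\alpha\in O_+}\int_0^1\one_{\{|\sk{\alpha}{X_s}|\le\varepsilon\}}\diff s
\]
exists and that $\{\Lambda>0\}=A$ almost surely.

\section{Estimating functions based on sign patterns}
In this section $\kappa<1/2$. Let $\E_m$ denote integration with respect to the $\sigma$-finite stationary law of $(Z_t)_{t\in\R}$ with marginal $m$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the corresponding $L^2$ product and norm, and $\F_i=\sigma(Z_t:t\le i)$. Let $\mathcal H$ be the space of square integrable functions $D$ of finitely many of $Z_1,Z_0,Z_{-1},\dots$ which satisfy $\E(D|\F_0)=0$.

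The pieces begin at random times, so we need shifted grids. Let $Z$ start at a fixed point, let $\theta_n\in[1,2]$ be arbitrary and put $\xi_i=\sqrt nZ_{(i+\theta_n)/n}$ for $i\ge0$. For a function $F$ of $r+1$ consecutive values write $F_i=F(\xi_i,\dots,\xi_{i+r})$.

\begin{lemma}\label{lem:limit}
\begin{itemize}
\item[(i)] If $\E_m|F|<\infty$, then $n^{-\beta}\sum_{i\le nt}F_i\to\ell_t\,\E_mF$ in probability, uniformly in $t\le1$.
\item[(ii)] If $F\in\mathcal H$, then the process $n^{-\beta/2}\sum_{i\le nt}F_i$ converges stably in law to $\|F\|B'(\ell_t)$, where $B'$ is an independent Brownian motion.
\end{itemize}
\end{lemma}

\begin{proof}[Proof:]
(i) The chain $(\xi_i)$ has transition operator $P_1$, and $q_t\le Ct^{\beta-1}$ yields
\begin{align}\label{eq:L1}
\E\sum_{i\le n}|F_i|\le Cn^\beta\,\E_m|F|.
\end{align}
So the set of $F$ for which the claim holds at a fixed $t$ is closed in $L^1$. For bounded integrable $F$, the sum of the $F_i-\E(F_i|\xi_i)$ has variance $O(n^\beta)$. It therefore suffices to consider functions $\varphi\in L^1(m)$ of one variable.

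The same variance bound proves the claim for $\varphi=\psi-P_1\psi$ with bounded integrable $\psi$. A bounded function which annihilates all these $\varphi$ is $P_1$-invariant, hence constant by \eqref{eq:lip}. By the Hahn--Banach theorem the claim holds whenever $m(\varphi)=0$.

It remains to treat one function with $m(\varphi)\ne0$. Take $\varphi=\int_0^1P_s\one_{[-1,1]}\diff s$. Then $\sum_{i\le nt}\varphi(\xi_i)$ differs from $n\int_0^t\one_{\{|Z_s|\le n^{-1/2}\}}\diff s$ by a bounded term and a martingale of variance $O(n^\beta)$. The definition of $\ell$ gives the claim. Uniformity in $t$ follows from monotonicity, applied to the positive and negative parts of $F$.

(ii) Call the process $M^n$. It is a martingale, bounded in $L^2$, and satisfies the Lindeberg condition by \eqref{eq:L1}. By (i), both its brackets tend to $\|F\|^2\ell$. Hence $(M^n,Z)$ is tight. In any limit $(M,Z)$ the process $M$ is a continuous martingale with bracket $\|F\|^2\ell$, see \cite[VI.4.13 and VI.6.30]{JS}. Both the martingale property of $M$ and the Markov property of $Z$ hold in the joint filtration, since $M^n_t$ depends only on the path up to time $t+O(1/n)$.

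Let $\Upsilon=\prod_jh_j(Z_{t_j})$ with finitely many Schwartz functions $h_j$ and times $t_j\le1$. By (a) and (b), the martingale $\E(\Upsilon|Z_s,s\le t)$ has an absolutely continuous predictable bracket. As $\mathrm{d}\ell$ is singular, this martingale is orthogonal to $M$ by the Kunita--Watanabe inequality. For a deterministic step function $w$ we conclude that
\[
\E\Big[\Upsilon\exp\Big(\mathrm{i}\int_0^1w\diff M+\frac{\|F\|^2}2\int_0^1w^2\diff\ell\Big)\Big]=\E\Upsilon .
\]
This identifies the conditional law of $M$ given $Z$. Since $M^n$ is a function of $Z$, the joint convergence implies stable convergence.
\end{proof}

A \emph{pattern function} is an even function $\phi$ on $\{-1,1\}^{r+1}$ which vanishes at the two constant sequences. We write $S_i=\sgn Z_i$ and $\phi_i=\phi(S_i,\dots,S_{i+r})$, and identify $\phi$ with $\phi_0$. Examples are $g_i=\one_{\{S_{i-1}\ne S_i\}}$. Every pattern function is integrable, because $\E_mg_i=c_\kappa$. We call $\phi$ \emph{centred} if $\E_m\phi=0$.

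Let $\phi$ be centred and put $f(x)=\E_x\phi$. Then $f$ is even, extends continuously to zero, and satisfies $m(f)=0$ and $|f(x)|\le C/(1+x^2)$. Define an even function $G$ by $G(0)=0$ and
\begin{align}\label{eq:G}
G'(x)=2x^{-2\kappa}\int_x^\infty f\diff m=-2x^{-2\kappa}\int_0^xf\diff m,\qquad x>0.
\end{align}
Then $G\in C^2$, $LG=-f$ and $|G'(x)|\le C/(1+|x|)$. In particular $G'\in L^2(m)$ and $G-P_1G=\int_0^1P_tf\diff t$.

The function $\varrho(\lambda)=(1-e^{-\lambda})^{-1}-\lambda^{-1}$ takes values in $(0,1)$. By spectral calculus, $H=\varrho(-L)f$ satisfies $\|H\|\le\|f\|$ and $H-P_1H=f-\int_0^1P_tf\diff t$. Thus $u=G+H$ solves $u-P_1u=f$ almost everywhere. We define
\begin{align*}
D'_\phi&=\sum_{l=0}^{r-1}\big(\E(\phi_{-l}|\F_1)-\E(\phi_{-l}|\F_0)\big),\\
D_\phi&=D'_\phi+u(Z_1)-P_1u(Z_0).
\end{align*}
It\^o's formula for $G$ gives
\begin{align}\label{eq:D}
D_\phi=D_\phi'+\int_0^1G'(Z_t)\diff B_t+D''_\phi,\qquad\|D''_\phi\|\le2\|f\|.
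\end{align}
Hence $\phi\mapsto D_\phi$ is a linear map into $\mathcal H$.

We return to the general root system. A function $F(z_0,z_1)$ is called \emph{local} if it is bounded and vanishes for large $|z_0|$. For a pattern function or a local function we consider
\[
\Sigma_n(F)=\sum_{\alpha\in O_+}\sum_{i=0}^{n-r}F\big(\sqrt n\sk{\alpha}{X_{i/n}},\dots,\sqrt n\sk{\alpha}{X_{(i+r)/n}}\big).
\]
For a pattern function this depends only on the chambers. For local $F\in\mathcal H$ we put $D_F=F$.

\begin{theorem}\label{th:patterns}
Let $\kappa<1/2$.
\begin{itemize}
\item[(i)] For every pattern function or local function $F$ we have $n^{-\beta}\Sigma_n(F)\to\Lambda\,\E_mF$ in probability.
\item[(ii)] Let each of $F^1,\dots,F^p$ be a centred pattern function or a local element of $\mathcal H$. Then $(n^{-\beta/2}\Sigma_n(F^l))_{l\le p}$ converges stably in law. Given $X$, the limit is centred normal with covariances $\Lambda\,(D_{F^l},D_{F^{l'}})$.
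\end{itemize}
\end{theorem}

\begin{proof}[Proof:]
\textbf{Step 1:} Consider dimension one and a centred pattern function $\phi$. By telescoping, the partial sums of $\phi$ and of $D_\phi$ along $(\xi_i)$ differ by at most $C+2\max_{i\le n+r}|u(\xi_i)|$. The contribution of $G$ to this maximum is $O_P(\log n)$. That of $H$ is $o_P(n^{\beta/2})$, by \eqref{eq:L1} applied to $H^2\one_{\{|H|>\varepsilon n^{\beta/2}\}}$. So Lemma \ref{lem:limit}(ii) holds for every linear combination $F$ of the $F^l$, with $\|D_F\|$ in place of $\|F\|$.

\textbf{Step 2:} In the general case the summands are bounded and there are finitely many pieces. We may therefore omit all windows of observations which are not contained in an interval $[\tau_j+1/n,\tau_{j+1})$. For large $n$ only $\alpha_j$ contributes during piece $j$, and it does so only if $\alpha_j\in O$. Let $\Sigma_n^j$ and $\Lambda^j$ be the contributions of piece $j$ to $\Sigma_n(F)$ and $\Lambda$.

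Condition on the past $\mathcal G_j$ of $X$ at time $\tau_j$ and apply Lemma \ref{lem:local}. Convergence in probability and stable convergence are preserved under an equivalent change of measure. As the limits are continuous in time, we may evaluate them at the end of the piece. This proves (i). For bounded $\mathcal G_{j+1}$-measurable $\Upsilon$ and real $w$ it also gives
\[
\E\big(\Upsilon\exp(\mathrm{i}wn^{-\beta/2}\Sigma_n^j)\,\big|\,\mathcal G_j\big)\to\E\big(\Upsilon\exp(-w^2\|D_F\|^2\Lambda^j/2)\,\big|\,\mathcal G_j\big)
\]
almost surely. We apply this for $j=J,J-1,\dots,0$ and obtain the stable convergence of the sum over the pieces $j\le J$. Since $P(\tau_J<1)\to0$, part (ii) follows by the Cram\'er--Wold device.
\end{proof}

\section{Estimator based on three consecutive chambers}
For $\kappa<1/2$ the estimator \eqref{eq:est} rests on a scaling identity. We have $\one_{\{S_0\ne S_2\}}=g_1+g_2-2g_1g_2$, and the $\E_m$-integral of the left side is
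\[
\int a(x/\sqrt2)\,m(\mathrm{d}x)=2^{\nu+1}c_\kappa.
\]
Hence
\begin{align}\label{eq:rho}
\E_m(g_1g_2)=(1-2^{\nu})\,\E_mg_1 .
\end{align}
With $\rho=1-2^{-\beta}$, the pattern function $\zeta=g_1(\rho-g_2)$ is therefore centred. The estimating equation $\Sigma_n(\zeta)=V_n-2^{\kappa-1/2}U_n=0$ has the solution $\widehat\kappa_n$. We put
\[
\sigma(\kappa)=\frac{2^\beta\|D_\zeta\|}{c_\kappa\log2}.
\]
This constant does not depend on the root system. It is positive by \eqref{eq:zetacov} below.

\begin{theorem}\label{th:main}
If $\kappa<1/2$, then under $P(\,\cdot\,|A)$ we have
\begin{itemize}
\item[(i)] $n^{-\beta}U_n\to c_\kappa\Lambda$ and $\widehat\kappa_n\to\kappa$ in probability,
\item[(ii)] $n^{\beta/2}(\widehat\kappa_n-\kappa)\to\sigma(\kappa)\Lambda^{-1/2}\Nn$ and $\sqrt{U_n}(\widehat\kappa_n-\kappa)\to\sqrt{c_\kappa}\,\sigma(\kappa)\Nn$ stably in law.
\end{itemize}
Moreover,
\begin{itemize}
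\item[(iii)] $\sigma^2(\kappa)\sim\frac12-\kappa$ as $\kappa\uparrow\frac12$,
\item[(iv)] for every $\kappa>0$, almost surely on $A^c$, $\widehat\kappa_n=1/2$ for all large $n$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof:]
Part (i) follows from Theorem \ref{th:patterns}(i) and \eqref{eq:rho}. On $A$ we have
\begin{align}\label{eq:lin}
\widehat\kappa_n-\kappa=\frac{2^\beta}{\log2}\,\frac{\Sigma_n(\zeta)}{U_n}\,(1+o_P(1)),
\end{align}
so (ii) follows from Theorem \ref{th:patterns}(ii).

For (iii) note that $\|\zeta\|^2=c_\kappa\rho(1-\rho)$ stays bounded as $\beta\to0$. Both $\|D_\zeta'\|$ and $\|f\|$ are at most $2\|\zeta\|$. So \eqref{eq:D} gives $\|D_\zeta\|=\|G'\|+O(1)$.

By \eqref{eq:a} and the Gaussian tails of $|Z_1|-|x|$, we have $\E_x(g_1g_2)=O(x^{-4})$. Uniformly in $\kappa$ and $x\ge1$ this yields
\[
f(x)=\frac{\rho\kappa}{2x^2}+O(x^{-4}),\qquad G'(x)=\frac{\rho\kappa}{2\beta x}+O(x^{-3}).
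\]
Also $|G'|\le2$ on $[-1,1]$. Since $\int_{|x|\ge1}x^{-2}\,m(\mathrm{d}x)=1/\beta$ and $\rho\sim\beta\log2$, we obtain $\|G'\|^2\sim(\log2)^2/(16\beta)$. Together with \eqref{eq:c} this proves (iii).

Almost surely on $A^c$, the distance of $X$ to the walls of $O$ is bounded away from zero on $[0,1]$. The corresponding signs then change only finitely often. For large $n$ no change is undone in the next step, so $V_n=U_n$.
\end{proof}

The second statement in (ii) gives confidence sets which do not involve $\Lambda$. By (i) and (iv), the indicator of $\{\widehat\kappa_n<1/2\}$ converges in probability to that of $A$. So the data also tell us whether (ii) applies.

The restriction to $A$ cannot be removed. As long as the walls of $O$ are at distance at least $\varepsilon$, a change of $\kappa$ alters only a bounded drift and bounded jump rates. By Girsanov's theorem the laws for different $\kappa$ are thus equivalent on $A^c$, even for a continuous record.

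Finally, the limits in the theorem persist under any absolutely continuous change of measure which keeps $P(A)$ positive. In particular, an unknown bounded drift may be added to $X$.

\section{Comparison with exact observations}
Let $\kappa<1/2$. For the lower bounds we regard $x_0$ and the other multiplicities as known, and write $P_\kappa$ for the law of $X$.

It is useful to let $\nu$ and $\mu$ in \eqref{eq:kernel} vary separately, with $\mu>|\nu|$. The kernel remains positive, $m$-symmetric and self-similar. It satisfies the Chapman--Kolmogorov equation, because its even and odd parts do. This is the Dunkl type process with separate drift and jump parameters, cf.\ \cite{CGY}. With $z=|xy|$ and $\epsilon=\sgn(xy)$, the scores of one transition for $\nu$ and $\mu$ are
\[
s_1(x,y)=\log\Big|\frac yx\Big|+\frac{\partial_\nu I_\nu(z)}{I_\nu(z)+\epsilon I_\mu(z)},\qquad s_2(x,y)=\frac{\epsilon\,\partial_\mu I_\mu(z)}{I_\nu(z)+\epsilon I_\mu(z)}.
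\]
The scores for $\kappa$ of the Dunkl process and of its modulus are
\[
s^X=s_1+s_2,\qquad s^Y(x,y)=\log|y/x|+\partial_\nu\log I_\nu(z).
\]
We evaluate these functions at $(Z_0,Z_1)$ and put $\I^X=\|s^X\|^2$ and $\I^Y=\|s^Y\|^2$.

For bounded $z$ the power series show that $s_2$, $s_1-2\log|y|$ and $s^Y-2\log|y|$ are bounded. For large $z$ we use
\[
\sqrt{2\pi z}\,e^{-z}I_\nu(z)=1-\frac{4\nu^2-1}{8z}+O(z^{-2}).
\]
This expansion holds locally uniformly for complex $\nu$, so it may be differentiated in $\nu$. Up to terms $O(1/z)$ it gives
\[
s^Y=\log|y/x|,\qquad s_1=\log|y/x|-\frac\nu\kappa\one_{\{\epsilon=-1\}},\qquad s_2=\frac\mu\kappa\one_{\{\epsilon=-1\}}.
\]
It also shows that, given $|y|$, the sign changes with probability $O(1/z)$. By the representation of $|Z_1|$ in Section 2, $\E_x\log^2|Z_1/x|=x^{-2}+O(|x|^{-3})$. Together with \eqref{eq:a}, we find that $\E_xs^2$ is bounded for each of the four scores, and that
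\begin{align}\label{eq:fisher}
\E_xs^2=\frac{\lambda(s)}{x^2}+O(|x|^{-3}),\qquad |x|\to\infty,
\end{align}
where
\[
\lambda(s^Y)=1,\quad\lambda(s_1)=1+\frac{\nu^2}{2\kappa},\quad\lambda(s_2)=\frac{\mu^2}{2\kappa},\quad\lambda(s^X)=1+\frac1{2\kappa}.
\]
These estimates are locally uniform in $\kappa\in(0,1/2]$. The same orders of magnitude hold for nearby pairs $(\nu,\mu)$. So the scores belong to $\mathcal H$, and
\begin{align}\label{eq:infolimit}
\beta\I^Y\to1,\qquad\beta\|s_1\|^2\to1,\qquad\beta\I^X\to2\qquad\text{as }\beta\to0.
\end{align}

\begin{lemma}\label{lem:cov}
For a fixed pattern function $\phi$, the map $(\nu,\mu)\mapsto\E_m\phi$ is continuously differentiable near $(\kappa-\frac12,\kappa+\frac12)$. If $\phi$ is centred at $\kappa$, then
\[
\partial_\nu\E_m\phi=(D_\phi,s_1),\qquad\partial_\mu\E_m\phi=(D_\phi,s_2).
\]
\end{lemma}

\begin{proof}[Proof:]
The above estimates and the bound $\E_x\phi^2\le C/(1+x^2)$ allow differentiation under the integral sign. Recalling that $m$ depends on $\nu$, we get
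\begin{align*}
\partial_\nu\E_m\phi&=\E_m\Big[\phi\Big(2\log|Z_0|+\sum_{i=1}^rs_1(Z_{i-1},Z_i)\Big)\Big]\\
&=2m(f\log|\cdot|)+(D_\phi',s_1).
\end{align*}
The function $s_1(x,y)-\log|y/x|$ is symmetric and square integrable. Reversibility therefore gives
\[
(D_\phi-D'_\phi,s_1)=(u(Z_1)-u(Z_0),s_1)=\big(u(Z_1)-u(Z_0),\log|Z_1|-\log|Z_0|\big).
\]
Replace $\log|x|$ by $\log\min(|x|/K,1)$, which lies in $L^2(m)$. Since $u-P_1u=f$ and $m(f)=0$, the last product becomes $2m(f\log\min(|\cdot|,K))$. Dominated convergence as $K\to\infty$ proves the first formula. The second follows in the same way, because $s_2$ is symmetric and $m$ does not depend on $\mu$.
\end{proof}

The identity \eqref{eq:rho} uses only scaling and stationarity, so it holds for all these pairs $(\nu,\mu)$. The lemma yields
\begin{align}\label{eq:zetacov}
(D_\zeta,s_1)=c_\kappa2^{-\beta}\log2,\qquad(D_\zeta,s_2)=0.
\end{align}

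\begin{theorem}\label{th:lamn}
Let $\kappa<1/2$ and $*\in\{X,Y\}$. Let $P^{*,n}_\kappa$ be the law of $(X_{i/n})_{i\le n}$ or $(Y_{i/n})_{i\le n}$, respectively. There are statistics $\Delta_n^*$ such that, for $h_n\to h$ and $\kappa_n=\kappa+h_nn^{-\beta/2}$,
\[
\log\frac{\mathrm{d}P^{*,n}_{\kappa_n}}{\mathrm{d}P^{*,n}_\kappa}=h\Delta_n^*-\frac{h^2}2\I^*\Lambda+o_{P_\kappa}(1),
\]
and $\Delta_n^*\to\sqrt{\I^*\Lambda}\,\Nn$ stably in law. For a centred pattern function $\phi$, the pair $(\Delta_n^X,n^{-\beta/2}\Sigma_n(\phi))$ converges stably to a mixed normal vector with conditional covariance $\Lambda\,(D_\phi,s^X)$.
\end{theorem}

\begin{proof}[Proof:]
We begin with $X$ and write $s=s^X$. Choose a local function $\bar s\in\mathcal H$ with $\|s-\bar s\|$ small, by truncating and conditionally centring $s$.

\textbf{Step 1:} Let $\pi_z^\kappa$ be the Lebesgue density of $Z_1$ given $Z_0=z$. For $z\ne0$ this family is differentiable in quadratic mean \cite[Lemma 7.6]{vdV}. By \eqref{eq:fisher} its Fisher information is at most $C/(1+z^2)$, locally uniformly in $\kappa$. Put
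\[
\varphi_n(z)=n^\beta\int\Big(\sqrt{\pi_z^{\kappa_n}}-\sqrt{\pi_z^\kappa}-\frac{h_n}{2n^{\beta/2}}\,\bar s(z,\cdot)\sqrt{\pi_z^\kappa}\Big)^2\diff y .
\]
Dominated convergence gives $m(\varphi_n)\to h^2\|s-\bar s\|^2/4$.

\textbf{Step 2:} Let $(1+\eta_i)^2$ be the likelihood ratio of the transition from $x=X_{i/n}$ to $X_{(i+1)/n}$. Let $\chi_i$ be the contribution of this transition to $n^{-\beta/2}\Sigma_n(\bar s)$. Write $\E_i$ for conditional expectation at time $i/n$, and put
\[
e_i=\E_i(\eta_i-h_n\chi_i/2)^2 .
\]
We work on the event $\Omega_\delta=\{\inf_{t\le1}d_2(X_t)\ge2\delta\}$, whose probability tends to one as $\delta\to0$. Fix $\varepsilon<d_1(x_0)/2$ and let $n$ be large.

If $d_1(x)\ge\varepsilon$, then $\chi_i=0$. Until $d_1(X)$ falls to $\varepsilon/2$, the drift and the jump rates are bounded. Girsanov's theorem and \eqref{eq:move} give
\[
e_i\le C_\varepsilon\big((\kappa_n-\kappa)^2n^{-1}+n^{-2}\big).
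\]
The sum of these terms tends to zero.

If $d_1(x)<\varepsilon$, let $\alpha^\perp$ be a nearest wall. No other wall contributes to $\chi_i$. By Lemma \ref{lem:local} we may replace both transition laws by the corresponding product laws, at a cost of $C_\delta/n$ in squared Hellinger distance. The Gaussian factors agree, and the one-dimensional factors agree if $\alpha\notin O$. Hence
\[
e_i\le C_\delta n^{-1}+2n^{-\beta}\one_{\{\alpha\in O\}}\varphi_n(\sqrt n\sk{\alpha}{x}).
\]
By \eqref{eq:dens} the expected sum of these bounds is at most $C_\delta\varepsilon+Cm(\varphi_n)$. Letting $\varepsilon\to0$, we obtain
\begin{align}\label{eq:approx}
\limsup_n\E\Big(\one_{\Omega_\delta}\sum_ie_i\Big)\le Ch^2\|s-\bar s\|^2 .
\end{align}

\textbf{Step 3:} Only $O_P(n^\beta)$ transitions start close enough to a wall of $O$ for $\chi_i$ to be nonzero. For each of them the product approximation changes the first two conditional moments of $n^{\beta/2}\chi_i$ by $O(n^{-1/2})$. Thus $\sum_i|\E_i\chi_i|\to0$ in probability. By Theorem \ref{th:patterns}(i), both $\sum_i\E_i\chi_i^2$ and $\sum_i\chi_i^2$ tend to $\|\bar s\|^2\Lambda$. Clearly $\max_i|\chi_i|\to0$.

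Since $2\E_i\eta_i=-\E_i\eta_i^2$, the log-likelihood ratio equals
\[
2\sum_i(\eta_i-\E_i\eta_i)-\sum_i\E_i\eta_i^2-\sum_i\eta_i^2+O\Big(\max_i|\eta_i|\sum_i\eta_i^2\Big)
\]
on $\{\max_i|\eta_i|\le1/2\}$. By \eqref{eq:approx} and Lenglart's inequality we may replace $\eta_i$ by $h_n\chi_i/2$. The log-likelihood ratio therefore equals
\[
hn^{-\beta/2}\Sigma_n(\bar s)-\frac{h^2}2\|\bar s\|^2\Lambda,
\]
up to an error which vanishes in probability when first $n\to\infty$ and then $\bar s\to s$. We put $\Delta_n^X=n^{-\beta/2}\Sigma_n(\bar s_n)$, where $\bar s_n\to s$ sufficiently slowly. Theorem \ref{th:patterns}(ii) then gives all assertions for $X$.

\textbf{Step 4:} For $Y$ we take $s=s^Y$ and let $\bar s$ depend on the moduli only. Hellinger distances decrease under the map $X_t\mapsto Y_t$. Before the time $\tau$ of Lemma \ref{lem:local}, this map is folding at $\alpha^\perp$ followed by a fixed isometry. So Steps 1 to 3 hold with $|Z|$ in place of $Z$. The sums $\Sigma_n(\bar s)$ formed from $X$ and from $Y$ differ only at the ends of the pieces. Hence Theorem \ref{th:patterns} applies again.
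\end{proof}

For a sequence of estimators $T=(T_n)$ and $w>0$ we define the local asymptotic risk at $\kappa$ by
\[
\mathcal R_w(T)=\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{|\kappa'-\kappa|\le Kn^{-\beta/2}}P_{\kappa'}\big(n^{\beta/2}|T_n-\kappa'|>w\big).
\]
We also put $\Psi_w(J)=P_\kappa(|\Nn|>w\sqrt{J\Lambda})$. This is strictly decreasing in $J$, and it tends to one as $w\to0$.

\begin{theorem}\label{th:minimax}
Let $\kappa<1/2$ and $w>0$.
\begin{itemize}
\item[(i)] Every $T$ based on $(X_{i/n})_{i\le n}$ satisfies $\mathcal R_w(T)\ge\Psi_w(\I^X)$. Every $T$ based on $(Y_{i/n})_{i\le n}$ satisfies $\mathcal R_w(T)\ge\Psi_w(\I^Y)$.
\item[(ii)] The estimator \eqref{eq:est} satisfies $\mathcal R_w(\widehat\kappa)\le\Psi_w(\sigma(\kappa)^{-2})$.
\item[(iii)] As $\kappa\uparrow1/2$ we have $\sigma^2(\kappa)\I^X\to2$ and $\sigma^2(\kappa)\I^Y\to1$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof:]
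(i) By Theorem \ref{th:patterns}(i), $\Lambda$ can be estimated consistently in both experiments. Add an independent observation with law $N(n^{\beta/2}\kappa',1/\varepsilon)$, where $\kappa'$ is the parameter. By Theorem \ref{th:lamn} the enlarged experiment is locally asymptotically mixed normal with the positive information $J=\I^*\Lambda+\varepsilon$. The local asymptotic minimax theorem for such experiments bounds the risk from below by that of $J^{-1/2}\Nn$, see \cite[Chapter 7]{Ho} and \cite[Chapter 6]{LY}. Now let $\varepsilon\to0$.

(ii) Let $\phi$ be centred. By Theorem \ref{th:lamn} and Le Cam's third lemma, we have under $P_{\kappa_n}$
\begin{align}\label{eq:third}
\big(n^{-\beta}U_n,\,n^{-\beta/2}\Sigma_n(\phi)\big)\to\big(c_\kappa\Lambda,\,h(D_\phi,s^X)\Lambda+\|D_\phi\|\sqrt\Lambda\,\Nn\big)
\end{align}
in law, where $\Lambda$ has its $P_\kappa$-distribution. Take $\phi=\zeta$ and use \eqref{eq:zetacov}. The expansion \eqref{eq:lin} remains valid on $\{n^{-\beta}U_n>\varepsilon\}$ for every $\varepsilon>0$. Hence
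\[
\liminf_nP_{\kappa_n}\big(n^{\beta/2}|\widehat\kappa_n-\kappa_n|\le w\big)\ge P_\kappa\big(\sigma(\kappa)|\Nn|<w\sqrt\Lambda\big).
\]
As the convergent sequence $h_n$ was arbitrary, (ii) follows.

Part (iii) is a consequence of \eqref{eq:infolimit} and Theorem \ref{th:main}(iii).
\end{proof}

\section{Estimator based on several time scales}
By \eqref{eq:zetacov}, the estimator $\widehat\kappa_n$ makes no use of the jump score $s_2$. We now recover a fixed proportion of this information from the chambers.

For a pattern function $\psi$ put $t_\psi(\kappa)=\E_m\psi/c_\kappa$ and
\[
\widehat\kappa_{n,\psi}=\widehat\kappa_n+\frac{\Sigma_n(\psi)}{U_n}-t_\psi(\widehat\kappa_n),
\]
with $\widehat\kappa_{n,\psi}=\widehat\kappa_n$ if $\widehat\kappa_n\notin(0,1/2)$. This estimator depends only on the chambers. By Theorem \ref{th:patterns} it is consistent on $A$ for every $\psi$ and every $\kappa<1/2$.

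\begin{theorem}\label{th:beat}
There are absolute constants $\kappa_0<1/2$ and $c_0>0$ with the following property. For each $\kappa\in(\kappa_0,1/2)$ there is a pattern function $\psi$, depending only on $\kappa$, such that at $\kappa$, for every root system and all $w>0$,
\[
\mathcal R_w\big((\widehat\kappa_{n,\psi})_n\big)\le\Psi_w\big((1+c_0)\I^Y\big)<\Psi_w(\I^Y).
\]
In particular, this risk is smaller than that of any estimator based on $(Y_{i/n})_{i\le n}$.
\end{theorem}

\begin{proof}[Proof:]
All constants below are uniform for $\kappa$ near $1/2$.

\textbf{Step 1:} We find a pattern which reacts to $\mu$. For $r\ge2$, reversibility gives
\[
\omega_r:=\E_m(g_1g_r)=m(aP_{r-2}a),\qquad\partial_\mu\omega_r=2m(\dot aP_{r-2}a),
\]
where $\dot a(x)=\partial_\mu a(x)=\E_x(g_1s_2)$. Here we used that the action of $P_t$ on even functions does not depend on $\mu$. The functions $a$, $|\dot a|$ and $P_{r-2}a$ are at most $C/(1+x^2)$. So both quantities are finite and continuous up to $\kappa=1/2$.

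We claim that at $\kappa=1/2$ there is an $r\ge3$ with $\partial_\mu\log(\omega_r/\omega_2)\ne0$. Otherwise there is a constant $\lambda$ such that
\[
m\big((\dot a-\lambda a)P_ja\big)=0\qquad\text{for }j=0,1,2,\dots
\]
For $\kappa=1/2$ we identify even functions with radial functions on $\R^2$, and $P_j$ with the planar heat semigroup. By Plancherel's theorem and uniqueness in the Hausdorff moment problem, the product of the Fourier transforms of $\dot a-\lambda a$ and $a$ vanishes.

Now \eqref{eq:a} and the formula
\[
P(\Nn^2>y^2)=\frac2\pi\int_0^{\pi/2}e^{-y^2/(2\sin^2\theta)}\diff\theta
\]
show that $a$ is a mixture of centred Gaussian functions. Its Fourier transform is therefore positive, and so $\dot a=\lambda a$. As $x\to0$ we have $a(x)\to1/2$, whereas $\dot a(x)\to0$ by \eqref{eq:kernel}. Thus $\dot a=0$. This contradicts $\dot a(x)\sim\mu/(2x^2)$ as $x\to\infty$, and the claim is proved.

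Fix such an $r$ and put
\[
\phi=g_1g_r-\frac{\omega_r}{\omega_2}\,g_1g_2 .
\]
For $\kappa<1/2$ near $1/2$ this is a centred pattern function, and for some $c_1>0$
\begin{align}\label{eq:phi}
|\phi|\le C,\qquad\E_x|\phi|\le\frac C{1+x^4},\qquad|\partial_\mu\E_m\phi|\ge c_1.
\end{align}

\textbf{Step 2:} We repeat this pattern on about $1/\beta$ time scales. For an integer $v\ge1$ put
\[
\phi^{v}=v^{-1}\phi(S_0,S_v,\dots,S_{rv}),\qquad\Phi=\sum_{0\le j<1/\beta}\phi^{4^j}.
\]
Scaling gives $\E_m\phi^v=v^{\nu}\E_m\phi$ for all $(\nu,\mu)$. So $\Phi$ is centred, and Lemma \ref{lem:cov} yields
\begin{align}\label{eq:signal}
|(D_\Phi,s_2)|\ge c_1\sum_{0\le j<1/\beta}4^{-j\beta}\ge\frac{c_1}{4\beta}.
\end{align}

\textbf{Step 3:} We show that
\begin{align}\label{eq:noise}
\|D_\Phi\|^2\le C/\beta,
\end{align}
by treating the three terms in \eqref{eq:D} separately. Let $f$ and $G$ belong to $\phi$. The corresponding functions for $\phi^v$ are $f_v(x)=v^{-1}f(x/\sqrt v)$ and $G_v(x)=G(x/\sqrt v)$. As $\|f_v\|\le Cv^{-1/2}$, we get $\|D_\Phi''\|\le C$. By \eqref{eq:G} and \eqref{eq:phi} we have $|G'(x)|\le C/(1+|x|^3)$. Hence $\sum_j|G_{4^j}'(x)|\le C/(1+|x|)$, and the stochastic integral has squared norm at most $C/\beta$.

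For the remaining term let $M_l=\E(v\phi^v|\F_l)$. Then $vD'_{\phi^v}$ is the sum of the increments $M_{l+1}-M_l$, $0\le l<rv$, each shifted to the time interval $[0,1]$. We bound it in two ways.

Let $t\in\{1,\dots,v\}$ be the distance from $l$ to the next larger multiple of $v$. Then $M_{l+1}=P_{t-1}h(Z_{l+1})$ for a bounded function $h$ determined by $\F_l$. By \eqref{eq:lip} the conditional variance of the increment is at most $C/t$. Summing the square roots gives
\begin{align}\label{eq:small}
\E_m\big((D'_{\phi^v})^2\,\big|\,Z_0\big)\le C/v .
\end{align}

Next let $K\ge1$. We use the Cauchy--Schwarz inequality, then stop $M$ at the first $l$ with $|Z_l|>K\sqrt v$, and finally rescale. This gives
\begin{align}\label{eq:large}
\begin{split}
\big\|D'_{\phi^v}\one_{\{|Z_0|>K\sqrt v\}}\big\|^2&\le\frac rv\,\E_m\sum_{l<rv}\one_{\{|Z_l|>K\sqrt v\}}(M_{l+1}-M_l)^2\\
&\le rv^{-\beta}\,\E_m\big(\phi^2\one_{\{\sup_{0\le t\le r}|Z_t|>K\}}\big)\le CK^{-2}.
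\end{split}
\end{align}
In the last step we used \eqref{eq:phi} for $|Z_0|>K/2$ and \eqref{eq:move} for $|Z_0|\le K/2$.

Let $\mathcal E_0=\{|Z_0|\le1\}$ and $\mathcal E_p=\{2^{p-1}<|Z_0|\le2^p\}$ for $p\ge1$. The measure of $\mathcal E_p$ is at most $C4^p$. For $v=4^j$ we apply \eqref{eq:small} if $p\le j$ and \eqref{eq:large} if $p>j$. In both cases $\|D'_{\phi^v}\one_{\mathcal E_p}\|\le C2^{-|p-j|}$. Consequently
\[
\|D'_\Phi\|^2\le C\sum_{p\ge0}\Big(\sum_{0\le j<1/\beta}2^{-|p-j|}\Big)^2\le\frac C\beta,
\]
which proves \eqref{eq:noise}.

\textbf{Step 4:} We combine $\zeta$ and $\Phi$. Put $e=D_\zeta/(D_\zeta,s^X)$ and $\sigma=\sigma(\kappa)$. By \eqref{eq:zetacov} we have $\|e\|=\sigma$, $(e,s_1)=1$ and $(e,s_2)=0$. Theorem \ref{th:main}(iii) and \eqref{eq:infolimit} give
\[
\|s_1-\sigma^{-2}e\|^2=\|s_1\|^2-\sigma^{-2}=o(1/\beta).
\]
Let $D^\perp$ be the component of $D_\Phi$ orthogonal to $e$. Then $(D^\perp,s_2)=(D_\Phi,s_2)$, and $(D^\perp,s_1)=o(1/\beta)$ by \eqref{eq:noise}. For small $\beta$, \eqref{eq:signal} therefore yields $|(D^\perp,s^X)|\ge c_1/(8\beta)$.

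Let $J$ be the squared norm of the projection of $s^X$ on the span of $D_\zeta$ and $D_\Phi$. For some $c_2>0$ we obtain
\[
J=\sigma^{-2}+\frac{(D^\perp,s^X)^2}{\|D^\perp\|^2}\ge\sigma^{-2}+\frac{c_2}\beta.
\]
Since $\sigma^{-2}\sim\I^Y\sim1/\beta$, we have $J\ge(1+c_2/2)\I^Y$ for small $\beta$.

Choose $\psi$ in the span of $\zeta$ and $\Phi$ such that $D_\psi$ is $c_\kappa/J$ times this projection. Then $(D_\psi,s^X)=c_\kappa$ and $\|D_\psi\|^2=c_\kappa^2/J$. By Lemma \ref{lem:cov}, $t_\psi(\kappa)=0$ and $t_\psi'(\kappa)=1$. Hence
\[
\widehat\kappa_{n,\psi}-\kappa=\frac{\Sigma_n(\psi)}{U_n}+o(|\widehat\kappa_n-\kappa|).
\]
As in the proof of Theorem \ref{th:minimax}(ii), it follows from \eqref{eq:third} that the risk is at most $\Psi_w(J)$. This proves the theorem with $c_0=c_2/2$.
\end{proof}

The proof does not give numerical values for $\kappa_0$ and $c_0$. Nor do we determine the exact information in the sequence of chambers. For $\kappa<1/2$ our results show that its optimal rate equals that of the exact positions. Just below $1/2$ they show in addition that, of the two parts of the data, the chambers allow the more accurate estimate.

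\end{document}
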